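# A Short Proof of the Stability of Compressed Recursive Least Squares with Forgetting Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Gan, Liu and Lü (2023) proved that the compressed recursive least squares with forgetting factor (FFLS) algorithm tracks sparse time-varying parameters with bounded $L_p$ error. They assume a conditional excitation condition, a restricted isometry condition, moment bounds on the signals and a forgetting factor close to one. The hard step, a moment bound for the matrix $P_t$ of the algorithm, is quoted from Guo (1994). We give a short, self-contained proof that includes this step. A telescoping identity bounds $\|P_t\|^{1/2}$ on every sample path by a weighted sum of norms of products of contractions, and the expectation of this sum is controlled by a geometric series. With the other assumptions unchanged, the requirement $\lambda^{1/[48hd(2h-1)p]}<\alpha<1$ on the forgetting factor is relaxed to $\lambda^{1/(6hp)}<\alpha<1$, where $h$ and $\lambda$ are the excitation constants and $d$ is the compressed dimension. The error bound for the reconstructed parameters is also proved, with a constant that depends on the sensing matrix.

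**Keywords:** Recursive least squares, forgetting factor, compressive sensing, excitation condition, product of random matrices, time-varying sparse parameters

## 1. INTRODUCTION

The FFLS algorithm is a basic tool for tracking parameters that drift in time. In a feedback loop its regressors are usually neither independent nor stationary, so a stability theory has to do without these properties. Guo (1994) built such a theory on a conditional excitation condition. See Bittanti et al. (2000) for a survey, and Jin et al. (2026) for recent work on least mean squares (LMS) algorithms.

Sparse regressors of high dimension may fail this condition. Following the compressed LMS filters of Xie and Guo (2020), Chen et al. (2023) therefore run FFLS on compressed regressors and recover the parameters by $\ell_1$ minimization. Their main theorem bounds the $L_p$-norm of the compressed tracking error.

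The difficulty in that theorem is to bound the moments of $P_t$, the inverse of the discounted information matrix. Chen et al. (2023) take this bound from Guo (1994). The proofs known to us derive a recursion for traces of $P_t$ over blocks of time; see Guo (1994) and, for networks, Lemma 4.1 of Gan et al. (2023). The contraction coefficient in that recursion depends on $P_t$ itself, and further work is needed to relate it to the excitation condition.

We avoid any such recursion. Let $G_j$ be the normalized information matrix of the $j$th block. The excitation condition shows directly that products of the matrices $I-G_j$ decay exponentially. A telescoping sum writes the identity matrix as a combination of the $G_j$, with these products as coefficients. Since each $G_j$ is at most a known multiple of $P_t^{-1}$, multiplying the sum by $P_t^{1/2}$ bounds $P_t$. The tracking error is then handled by one scalar recursion.

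Several ingredients come from earlier work. The supermartingale argument in Lemma 2 is the one Guo (1994) uses for LMS products. Applying it to block averages removes the need to expand products inside a block. Bounding the covariance of an optimal filter by means of a suboptimal one is classical (Anderson and Moore, 1981), and so is the use of telescoping to pass from stability of LMS to excitation. Lemma 1 adapts the proof of Candès et al. (2006), and the treatment of the compression error follows Chen et al. (2023). Our contribution is the pathwise inequality (13), which we have not seen elsewhere, together with the shorter proof and wider range of forgetting factors that it gives.

Section 2 fixes notation and proves a recovery lemma. Section 3 recalls the model and the algorithm, and Section 4 contains the stability proof. Section 5 gives an example on the range of forgetting factors, and Section 6 concludes the paper.

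## 2. PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or matrix $X$, let $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. Note that $0\le A\le I$ implies $A^2\le A$.

A vector with at most $s$ non-zero entries is called $s$-sparse. For an index set $Q$, the vector $x_Q$ agrees with $x$ on $Q$ and is zero elsewhere.

### 2.2 Compressive sensing theory

Fix a deterministic sensing matrix $M\in\mathbb R^{d\times m}$, where $1\le s\le d<m$.

**Definition 1.** (Candès and Tao, 2005) Let $\delta_k$ be the least $\delta\ge0$ such that
$$(1-\delta)\|x\|^2\le\|Mx\|^2\le(1+\delta)\|x\|^2 \tag{1}$$
for all $k$-sparse $x$. If $\delta_k<1$, then $M$ has the restricted isometry property (RIP) of order $k$.

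Equivalently, $\delta_k$ is the largest norm of a principal submatrix of $I_m-M^TM$ of size at most $k$. We have $\delta_{4s}>0$, because the $m$ columns of $M$ cannot be orthonormal in $\mathbb R^d$.

The next lemma is used only for reconstruction (Theorem 2). The main result, Theorem 1, does not depend on it.

**Lemma 1.** Suppose that $M$ has rank $d$ and $\delta_{3s}+3\delta_{4s}<2$. Put $M^+=M^T(MM^T)^{-1}$ and
$$C_s=\frac{4}{\sqrt{3(1-\delta_{4s})}-\sqrt{1+\delta_{3s}}},\qquad \beta=1+\sqrt m\,\|M^+\|.$$
Let $z\in\mathbb R^d$ and $C\ge0$, and let $x^*$ minimize $\|x'\|_1$ subject to $\|Mx'-z\|\le C$. Then every $s$-sparse $x$ satisfies
$$\|x^*-x\|\le\frac{C_s}{2}\big(C+\beta\|z-Mx\|\big).$$

**Proof.** Let $v=x^*-x$, $e=z-Mx$ and $\eta=\|M^+e\|_1$, and let $T$ be the support of $x$. The point $x+M^+e$ is feasible, so $\|x^*\|_1\le\|x\|_1+\eta$. This gives $\|v_{T^c}\|_1\le\|v_T\|_1+\eta$.

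List $T^c$ in decreasing order of $|v_i|$ and cut it into groups $T_1,T_2,\dots$ of size $3s$, the last possibly smaller. Put $a=\|v_{T\cup T_1}\|$. Each modulus on $T_{j+1}$ is at most the mean modulus on $T_j$, so
$$\sum_{j\ge2}\|v_{T_j}\|\le\frac{\|v_{T^c}\|_1}{\sqrt{3s}}\le\frac{a+\eta}{\sqrt3}.$$
Hence $\|v\|^2\le a^2+(a+\eta)^2/3\le\frac43(a+\eta)^2$. By (1),
$$\|Mv\|+\eta\ge\sqrt{1-\delta_{4s}}\,(a+\eta)-\sqrt{1+\delta_{3s}}\,\frac{a+\eta}{\sqrt3}=\frac{4(a+\eta)}{\sqrt3\,C_s}.$$
Thus $\|v\|\le\frac{C_s}{2}(\|Mv\|+\eta)$. Finally, $\|Mv\|\le C+\|e\|$ and $\eta\le(\beta-1)\|e\|$. ■

## 3. PROBLEM FORMULATION

### 3.1 System Model

The observations follow the regression model
$$y_t=\varphi_t^T\theta_t+w_t,\qquad t\ge0. \tag{2}$$
The random regressor $\varphi_t\in\mathbb R^m$ is $3s$-sparse, the unknown parameter $\theta_t\in\mathbb R^m$ is $s$-sparse, and $w_t$ is noise. We write $\Delta\theta_{t+1}=\theta_{t+1}-\theta_t$.

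### 3.2 Compressed FFLS algorithm

In the compressed variables $\phi_t=M\varphi_t$ and $\zeta_t=M\theta_t$, the model reads
$$y_t=\phi_t^T\zeta_t+\bar w_t,\qquad \bar w_t=\varphi_t^T(I_m-M^TM)\theta_t+w_t. \tag{3}$$

**Algorithm 1** (Chen et al., 2023). Fix $\alpha\in(0,1)$, $C\ge0$, a vector $\hat\zeta_0\in\mathbb R^d$ and a positive definite matrix $P_0\in\mathbb R^{d\times d}$. For $t=0,1,\dots$, perform three steps.

*Step 1 (compression).* Form $\phi_t=M\varphi_t$.

*Step 2 (estimation).* Compute
$$\hat\zeta_{t+1}=\hat\zeta_t+\frac{P_t\phi_t}{\alpha+\phi_t^TP_t\phi_t}(y_t-\phi_t^T\hat\zeta_t), \tag{4}$$
$$P_{t+1}=\frac1\alpha\Big(P_t-\frac{P_t\phi_t\phi_t^TP_t}{\alpha+\phi_t^TP_t\phi_t}\Big). \tag{5}$$

*Step 3 (reconstruction).* Choose, measurably, a minimizer $\hat\theta_{t+1}$ of $\|\theta\|_1$ subject to $\|M\theta-\hat\zeta_{t+1}\|\le C$.

Put $R_t=P_t^{-1}$. By the matrix inversion formula, (5) says that $R_{t+1}=\alpha R_t+\phi_t\phi_t^T$. Therefore
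$$R_t=\alpha^tR_0+\sum_{k=0}^{t-1}\alpha^{t-1-k}\phi_k\phi_k^T. \tag{6}$$
Also by (5), the gain in (4) equals $P_{t+1}\phi_t$. Multiplying (4) by $R_{t+1}$ then gives
$$R_{t+1}\hat\zeta_{t+1}=\alpha R_t\hat\zeta_t+\phi_ty_t. \tag{7}$$

## 4. STABILITY ANALYSIS

We work under the two assumptions of Chen et al. (2023).

**Assumption 1.** (Compressed Excitation Condition) The sequence $\{\phi_t\}$ is adapted to a filtration $\{\mathcal F_t\}$. There are an integer $h\ge1$ and constants $\lambda\in(0,1)$ and $K\ge1$ such that the quantities
$$G_j=\frac1{1+h}\sum_{k=jh+1}^{(j+1)h}\frac{\phi_k\phi_k^T}{1+\|\phi_k\|^2},\qquad \lambda_j'=\lambda_{\min}\big(\mathbb E[G_j\mid\mathcal F_{jh}]\big),\qquad j\ge1,$$
satisfy
$$\mathbb E\prod_{j=k+1}^{t}(1-\lambda_j')\le K\lambda^{t-k},\qquad t\ge k\ge0. \tag{8}$$

**Assumption 2.** The matrix $M$ has the RIP of order $4s$, and $\delta_{3s}+3\delta_{4s}<2$.

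**Remark 1.** Inequality (8) is the condition $\{\lambda_j'\}\in S^0(\lambda)$ of Guo (1994) and Chen et al. (2023), written out. The $\lambda_j'$ are random and may vanish.

Observe that $0\le G_j\le\frac h{1+h}I_d$, so $0\le\lambda_j'\le\frac{h}{1+h}$. For $n\ge k\ge1$, define
$$\Phi(k,k)=I_d,\qquad \Phi(n+1,k)=(I_d-G_n)\Phi(n,k).$$
Then $\Phi(n,k)$ is $\mathcal F_{nh}$-measurable and $\|\Phi(n,k)\|\le1$.

**Lemma 2.** Under Assumption 1, for all $n\ge k\ge1$,
$$\mathbb E\|\Phi(n,k)\|\le(dK\lambda^{n-k})^{1/2}. \tag{9}$$

**Proof.** We have $\mathbb E[(I_d-G_n)^2\mid\mathcal F_{nh}]\le\mathbb E[I_d-G_n\mid\mathcal F_{nh}]\le(1-\lambda_n')I_d$. Hence
$$\mathbb E\big[\|\Phi(n+1,k)\|_F^2\mid\mathcal F_{nh}\big]\le(1-\lambda_n')\|\Phi(n,k)\|_F^2.$$
Put $\pi_n=\prod_{j=k}^{n-1}(1-\lambda_j')>0$, and divide by the $\mathcal F_{nh}$-measurable variable $\pi_{n+1}$. It follows that $\mathbb E[\|\Phi(n,k)\|_F^2/\pi_n]$ is non-increasing in $n$. Its value at $n=k$ is $d$. By the Cauchy–Schwarz inequality and (8),
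$$\big(\mathbb E\|\Phi(n,k)\|\big)^2\le\mathbb E\big[\|\Phi(n,k)\|_F^2/\pi_n\big]\;\mathbb E\pi_n\le dK\lambda^{n-k}.\qquad■$$

The next lemma replaces the result that Chen et al. (2023) quote from Guo (1994).

**Lemma 3.** Let Assumption 1 hold, let $q\ge1$, and let $\lambda^{1/(2hq)}<\alpha<1$. Put $\kappa=\max\{1,\|P_0\|\}$ and $\rho=\alpha^{-h/2}\lambda^{1/(4q)}<1$. Then
$$\sup_{t\ge0}\|P_t\|_{L_q}\le B_q:=\frac{\kappa\,(dK)^{1/(2q)}}{\alpha^{2h}(1-\rho)^2}. \tag{10}$$

**Proof.** For $t\le h$, (6) gives $\|P_t\|\le\kappa\alpha^{-h}\le B_q$. Now let $nh<t\le(n+1)h$ with $n\ge1$, and set $G_0=I_d$.

For $1\le j<n$, every term $\phi_k\phi_k^T$ of the $j$th block occurs in (6) with weight at least $\alpha^{(n+1-j)h}$. For $j=0$, we use $R_t\ge\alpha^tR_0\ge\kappa^{-1}\alpha^{(n+1)h}I_d$. In both cases $G_j^2\le G_j\le\kappa\alpha^{-(n+1-j)h}R_t$. Multiplying on both sides by $P_t^{1/2}$ gives
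$$\|G_jP_t^{1/2}\|^2\le\kappa\,\alpha^{-(n+1-j)h},\qquad 0\le j<n. \tag{11}$$

For $1\le j<n$ we have $\Phi(n,j+1)G_j=\Phi(n,j+1)-\Phi(n,j)$. Summing these identities and adding $\Phi(n,1)G_0=\Phi(n,1)$ yields
$$I_d=\sum_{j=0}^{n-1}\Phi(n,j+1)\,G_j. \tag{12}$$
Multiply (12) on the right by $P_t^{1/2}$, apply (11), and put $i=n-1-j$. On every sample path,
$$\|P_t\|^{1/2}\le\kappa^{1/2}\alpha^{-h}\sum_{i=0}^{n-1}\alpha^{-ih/2}\,\|\Phi(n,n-i)\|. \tag{13}$$

Since $\|\Phi(n,n-i)\|\le1$, Lemma 2 gives $\|\Phi(n,n-i)\|_{L_{2q}}\le(dK\lambda^i)^{1/(4q)}$. Taking $L_{2q}$-norms in (13), we obtain
$$\|P_t\|_{L_q}^{1/2}\le\kappa^{1/2}\alpha^{-h}(dK)^{1/(4q)}\sum_{i\ge0}\rho^i,$$
which is (10). ■

We now turn to the compressed tracking error $\tilde\zeta_t=\zeta_t-\hat\zeta_t$.

**Theorem 1.** Apply Algorithm 1 to the model (2) under Assumptions 1 and 2. Suppose that, for some $p\ge1$:

1. $\displaystyle\sigma_{3p}:=\sup_t\Big\{\frac{3\delta_{4s}}{\sqrt{1-\delta_{4s}}}\|\theta_t\|_{L_{6p}}+\|w_t\|_{L_{3p}}+\sqrt{1+\delta_{4s}}\,\|\Delta\theta_{t+1}\|_{L_{3p}}\Big\}<\infty$;
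2. $b:=\sup_t\|\phi_t\|_{L_{6p}}<\infty$;
3. $\lambda^{1/(6hp)}<\alpha<1$.

Then $\sup_t\|\tilde\zeta_t\|_{L_p}<\infty$ and
$$\limsup_{t\to\infty}\|\tilde\zeta_t\|_{L_p}\le c_0\,\sigma_{3p},$$
where $c_0=B_{3p}(b+b^2+r)/(1-\alpha)$ and $r=\|R_0\|+b^2/(1-\alpha)$.

**Proof.** We first bound the disturbances. The supports of $\varphi_t$ and $\theta_t$ together contain at most $4s$ indices, so the RIP gives
$$|\varphi_t^T(I_m-M^TM)\theta_t|\le\delta_{4s}\|\varphi_t\|\|\theta_t\|\le\frac{\delta_{4s}}{\sqrt{1-\delta_{4s}}}\|\phi_t\|\|\theta_t\|.$$
Together with Hölder's inequality, this proves the first of the bounds
$$\|\bar w_t\|_{L_{3p}}\le(1+b)\sigma_{3p},\qquad \|M\Delta\theta_{t+1}\|_{L_{3p}}\le\sigma_{3p},\qquad \|R_t\|_{L_{3p}}\le r. \tag{14}$$
The second holds because $\Delta\theta_{t+1}$ is $2s$-sparse, and the third follows from (6).

Let $u_t=R_t\tilde\zeta_t$. By (3), $R_{t+1}\zeta_t=\alpha R_t\zeta_t+\phi_t(y_t-\bar w_t)$. Subtracting (7) and using $\zeta_{t+1}=\zeta_t+M\Delta\theta_{t+1}$, we get
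$$u_{t+1}=\alpha u_t-\phi_t\bar w_t+R_{t+1}M\Delta\theta_{t+1}.$$
By (14) and Hölder's inequality,
$$\|u_{t+1}\|_{L_{3p/2}}\le\alpha\|u_t\|_{L_{3p/2}}+(b+b^2+r)\sigma_{3p}.$$
Here $\|u_0\|_{L_{3p/2}}<\infty$ by condition 1, since $\delta_{4s}>0$. Iterate this recursion and apply Lemma 3 with $q=3p$ to obtain
$$\|\tilde\zeta_t\|_{L_p}\le\|P_t\|_{L_{3p}}\|u_t\|_{L_{3p/2}}\le B_{3p}\|u_0\|_{L_{3p/2}}\,\alpha^t+c_0\sigma_{3p}.$$
Both claims follow. ■

**Remark 2.** Theorem 1 of Chen et al. (2023) has the same hypotheses, except that condition 3 reads $\lambda^{1/[48hd(2h-1)p]}<\alpha<1$. Since $48hd(2h-1)p\ge6hp$, that theorem is contained in the one above. The constant $c_0$ does not depend on $\theta_t$, $w_t$ or $\hat\zeta_0$, except through the regressor constants $b$, $h$, $\lambda$ and $K$.

It remains to pass to the original parameters.

**Theorem 2.** Under the conditions of Theorem 1, the matrix $M$ has rank $d$. Let $C_s$ and $\beta$ be as in Lemma 1, put $c=\beta c_0$, and take $C=c\sigma_{3p}$ in Step 3. Then
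$$\limsup_{t\to\infty}\|\tilde\zeta_t\|_{L_p}\le c\,\sigma_{3p},\qquad \limsup_{t\to\infty}\|\theta_t-\hat\theta_t\|_{L_p}\le C_s\,c\,\sigma_{3p}.$$

**Proof.** If $x^TM=0$ for some $x\ne0$, then $G_jx=0$ and hence $\lambda_j'=0$ for all $j\ge1$, contrary to (8). So $M$ has rank $d$, and Step 3 is always feasible.

The first bound follows from Theorem 1, since $\beta\ge1$. Lemma 1 with $x=\theta_t$ and $z=\hat\zeta_t$ gives, on every sample path,
$$\|\theta_t-\hat\theta_t\|\le\frac{C_s}{2}\big(c\sigma_{3p}+\beta\|\tilde\zeta_t\|\big).$$
Taking $L_p$-norms and applying Theorem 1 proves the second bound. ■

**Remark 3.** Chen et al. (2023) deduce their Theorem 2 from the recovery bound of Candès et al. (2006). That bound needs $\|\tilde\zeta_t\|\le C$ on the sample path, which an $L_p$ estimate does not guarantee. Lemma 1 also covers the paths on which this inequality fails. The price is the factor $\beta$ in the constant $c$, whose value Chen et al. (2023) leave unspecified.

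## 5. EXAMPLE

We show that the exponent $1/(2hq)$ in Lemma 3 has the correct order in $h$ and $q$. Consider the recursion (5) with $d=1$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,1\}$. Put $\phi_0=0$ and $\phi_k=\xi_j$ for $jh<k\le(j+1)h$, and use the natural filtration. Then
$$\lambda_j'=\frac{h}{4(1+h)}\ge\frac18,$$
so Assumption 1 holds with $\lambda=7/8$ and $K=1$.

With probability $2^{-n}$ the first $n$ blocks vanish, in which case $P_{nh}=\alpha^{-nh}P_0$. Hence
$$\mathbb EP_{nh}^q\ge(2\alpha^{hq})^{-n}P_0^q.$$
Since $(7/8)^6<1/2$, the $q$th moments are unbounded whenever $\alpha\le\lambda^{6/(hq)}$. By Lemma 3 they are bounded whenever $\lambda^{1/(2hq)}<\alpha<1$. The exponent in Lemma 3 is therefore within a factor of $12$ of the best possible.

## 6. CONCLUDING REMARKS

We have reproved the stability theorem for the compressed FFLS algorithm under the excitation, RIP and moment conditions of Chen et al. (2023), for every forgetting factor with $\lambda^{1/(6hp)}<\alpha<1$. The moment bound on $P_t$ is reduced to one supermartingale estimate and one telescoping sum. Lemmas 2 and 3 use neither sparsity nor moments of the regressors, so they also apply to the uncompressed FFLS algorithm under the corresponding excitation condition. Two questions remain: the best constant in the exponent of Lemma 3, and whether (12) can shorten the analysis of the distributed algorithm of Gan et al. (2023).
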